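\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\renewcommand\thesection{\arabic{section}}
\renewcommand\thesubsection{\thesection.\arabic{subsection}}
\renewcommand\thesectiondis{\arabic{section}}
\renewcommand\thesubsectiondis{\thesectiondis.\arabic{subsection}}
\newcommand{\defn}[1]{\textit{\textbf{#1}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{observation}{Observation}

\title{A Short Speedup Analysis of\\ Reservation-Based Federated Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Ueter, von der Br\"uggen, Chen, Li, and Agrawal: reservation-based federated scheduling of sporadic arbitrary-deadline parallel tasks has a speedup factor of $3+2\sqrt2$ under partitioned deadline-monotonic and earliest-deadline-first scheduling. Like the original proof, ours requires that each task's critical path fits into its minimum inter-arrival time on the reference platform. This is automatic if deadlines are constrained or if the reference schedule runs the jobs of a task one at a time, and we show that without it the algorithm has no constant factor. The proof charges unused budget to the remaining critical-path length, and then shows that the lightest processor always accepts the next server. It needs no decomposition of the schedule and no classification of tasks or processors.
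\end{abstract}

\section{Introduction}

A sporadic real-time task $\tau_i$ releases jobs at least $T_i$ time units apart, and each job is due $D_i$ time units after its release. Deadlines are \defn{constrained} if $D_i\le T_i$ for all tasks, and \defn{arbitrary} if no such relation is imposed. On a multiprocessor, parts of one job may run in parallel, subject to precedence constraints that form a directed acyclic graph (DAG).

Ueter et al.~\cite{source} proposed to run each DAG job inside several sequential \emph{reservation servers}, which are then partitioned among the processors like ordinary tasks. Their main result \cite[Theorems~4 and~5]{source} is a speedup factor of $3+2\sqrt2$ when each processor uses deadline-monotonic (DM) or earliest-deadline-first (EDF) scheduling.\footnote{Statement numbers and comparisons refer to the arXiv version. The proofs in the conference version were not examined. The introduction of the arXiv version quotes $2+\sqrt3$, but its theorems state $3+2\sqrt2$.} We give a simpler proof for the same algorithm and the same constant.

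\subsection*{Task Model}

There are $M$ identical processors and $N$ tasks, indexed so that $D_1\le\dots\le D_N$. A job is a finite DAG of sequential \emph{subjobs}. An unfinished subjob is \emph{ready} once its job is released and its predecessors have finished. We use two worst-case parameters $C_i\ge L_i>0$:
\begin{itemize}
\item the \defn{work} $C_i$, which is the execution time of all subjobs of a job together;
\item the \defn{critical-path length} $L_i$, which is the largest total execution time along a path.
\end{itemize}
A processor of speed $x$ performs $x$ units of work per time unit. A task set is \defn{feasible at speed $x$} if, for every legal sequence of jobs, some preemptive schedule on $M$ such processors meets all deadlines, with migration allowed. An algorithm has \defn{speedup factor} $\rho$ if it meets all deadlines at unit speed whenever the task set is feasible at speed $x=1/\rho$. The analysis in \cite{source} tacitly restricts this comparison to task sets with
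\begin{equation}\label{eq:period}
L_i\le xT_i\qquad\text{for all } i.
\end{equation}
We state this condition explicitly and discuss it in Section~\ref{sec:issues}.

\subsection*{Related work}

Three lines of research are relevant here:
\begin{itemize}
\item \emph{Federated scheduling and reservations}: Li et al.~\cite{federated} dedicate processors to each heavy task. Chen~\cite{chen-lower} proved that this precludes a constant speedup factor for constrained deadlines, which motivated \cite{source}. There, the budgets are justified by tracing a chain of subjobs backwards through the schedule. Later extensions \cite{probabilistic,paths} also build on this chain, which they call the envelope.
\item \emph{List scheduling}: Bounds in terms of work and critical path go back to Graham~\cite{graham}, as does reasoning about a least-loaded processor. The fact that an idle processor forces the remaining critical path to shrink is standard, see, e.g., \cite{blumofe,gedf}. We apply it to servers.
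\item \emph{Partitioned scheduling}: The admission test is due to Fisher, Baruah, and Baker~\cite{fbb}. Chen~\cite{chen-partition} derived from it the factor $3-1/M$ for sequential tasks, by grouping the processors according to the condition they violate and summing the violations. The proof in \cite{source} follows that pattern. Our weights are the terms of those sums.
\end{itemize}

\subsection*{Contributions}

The algorithm and the speedup theorem belong to \cite{source}, and our tools are the classical ones credited above. We know of no earlier simplification of that proof. Ours differs as follows:
\begin{itemize}
\item We bound the total time during which servers spin. This removes the backward chain, its two families of intervals, and the interval-wise service estimates of \cite[Theorem~1]{source}.
\item We read both budget bounds off one rounding inequality, valid for light and heavy tasks alike. This replaces \cite[Theorem~3, Lemmas~2 and~3]{source}.
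\item We verify one inequality on one processor, and it implies both conditions of the admission test. No failed partition has to be analyzed.
\end{itemize}
We also prove the admission test, which \cite{source} cites, so the only external result in the speedup proof is the uniprocessor optimality of EDF. Two examples show that Eq.~\eqref{eq:period} cannot be dropped, and that the constant is asymptotically exact for this algorithm and test under an arbitrary fitting strategy.

\section{Issues of Overlapping Jobs in Arbitrary-Deadline Systems}
\label{sec:issues}

Feasibility at speed $x$ forces $L_i\le xD_i$, so Eq.~\eqref{eq:period} is automatic for constrained deadlines. It is also automatic for arbitrary deadlines if the reference schedule runs the jobs of a task one at a time, as is customary for sequential tasks. Indeed, $n$ periodically released jobs then require $nL_i\le x((n-1)T_i+D_i)$, and we let $n\to\infty$.

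The condition enters the proof of \cite[Theorem~4]{source} in the last step, where $L_k/\min\{T_k,D_k\}$ serves as a lower bound on the reference speed. No proof can avoid it.

\begin{example}\label{ex:overlap}
Take one sequential task with $C_1=L_1=D_1=M$ and $T_1=1$. If its jobs may overlap, sending them to the processors in cyclic order meets all deadlines at unit speed. The algorithm of \cite{source} keeps this task on one processor, and therefore needs speed at least $M$.
\end{example}

\section{Reservation-Based Federated Scheduling}

The servers and their budgets are those of \cite{source}. Servers run on unit-speed processors.

\subsection{Basic Concepts}

\begin{definition}
Task $\tau_i$ owns $m_i$ sequential \defn{servers} $\tau_{i,1},\dots,\tau_{i,m_i}$. With each DAG job of $\tau_i$, every one of them releases a server job with a prescribed budget and relative deadline $D_i$. A running server job consumes budget at unit rate. It either executes a ready subjob of that DAG job or \defn{spins}.
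\end{definition}

Subjobs are dispatched by preemptive \emph{list scheduling}: a server spins only if every ready subjob is already being executed. In particular, when a server is preempted or exhausted, another one may resume its subjob.

\begin{theorem}\label{thm:service}
Let a DAG job with work at most $C$ and critical-path length at most $L$ be list-scheduled by servers, at most $m$ of which run at any time. The job is finished once they have consumed a total budget of $C+(m-1)L$.
\end{theorem}
\begin{proof}
Consider the schedule up to any time at which the job is unfinished. Less than $C$ has been spent on subjobs. Let $\ell$ be the largest amount of unexecuted work on a path. It starts at no more than $L$, never increases, and is nonnegative.

Whenever a server spins, all ready subjobs are running. Every maximal path of unfinished subjobs begins with a ready one, so $\ell$ falls at unit rate. Hence spinning occurs during at most $L$ time units. Some server is working at each such moment, so at most $m-1$ spin. The budget consumed is thus less than $C+(m-1)L$.
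\end{proof}

\subsection{Reservation Constraints}

With the parameter $\gamma=1+\sqrt2$, the algorithm R-EQUAL of \cite{source} creates $m_i$ servers of equal budget $E_i$, where
\begin{equation}\label{eq:requal}
m_i=\max\left\{1,\left\lceil\frac{C_i-L_i}{\sqrt2\,L_i}\right\rceil\right\},\quad
E_i=L_i+\frac{C_i-L_i}{m_i}.
\end{equation}
This includes its light tasks, since $C_i\le\gamma L_i$ gives $m_i=1$ and $E_i=C_i$. (Nothing below changes if a light job stops early instead of spinning.)

The total budget is $m_iE_i=C_i+(m_i-1)L_i$. By Theorem~\ref{thm:service}, \emph{a DAG job meets its deadline whenever its server jobs do}. Moreover, the choice of $m_i$ gives
\[
(m_i-1)\sqrt2\,L_i\;\le\;C_i-L_i\;\le\;m_i\sqrt2\,L_i .
\]
The right and the left inequality yield, respectively,
\begin{equation}\label{eq:budgets}
E_i\le(1+\sqrt2)L_i,\qquad m_iE_i\le\Bigl(1+\frac1{\sqrt2}\Bigr)C_i .
\end{equation}

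\section{Scheduling Reservation Servers}

\subsection{Partitioned Scheduling}

Algorithm~\ref{alg:main} places the servers in order of relative deadline. Let $\mathbf T_p$ be the set of servers already on processor $p$. Following \cite{fbb}, this processor \emph{accepts} a server of $\tau_k$ if
\begin{subequations}\label{eq:test}
\begin{align}
\frac{E_k}{D_k}+\sum_{\tau_{i,j}\in\mathbf T_p}\Bigl(\frac{E_i}{D_k}+\frac{E_i}{T_i}\Bigr)&\le1\quad\text{and}\label{eq:test-a}\\
\frac{E_k}{T_k}+\sum_{\tau_{i,j}\in\mathbf T_p}\frac{E_i}{T_i}&\le1.\label{eq:test-b}
\end{align}
\end{subequations}
Any accepting processor may be chosen, and servers of one task may share a processor. Under preemptive DM, a server placed earlier has higher priority, and the jobs of one server run in release order.

\begin{algorithm}[t]
\caption{R-EQUAL with DM Partitioning \cite{source}}
\label{alg:main}
\begin{algorithmic}[1]
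\STATE $\mathbf T_p\leftarrow\emptyset$ for $p=1,\dots,M$
\FOR{$k=1,\dots,N$}
\STATE compute $m_k$ and $E_k$ by Eq.~\eqref{eq:requal}
\FOR{$j=1,\dots,m_k$}
\STATE pick any $p$ satisfying Eq.~\eqref{eq:test}; fail if none exists
\STATE $\mathbf T_p\leftarrow\mathbf T_p\cup\{\tau_{k,j}\}$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The test is sound by the usual busy-window argument~\cite{lehoczky}.

\begin{lemma}[Fisher, Baruah, and Baker~\cite{fbb}]\label{lem:test}
An accepted server meets all its deadlines under DM.
\end{lemma}
\begin{proof}
Let the server belong to $\tau_k$, and let $\mathbf T_p$ be the set against which it was tested. Suppose that its job released at $r$ is unfinished at $r+D_k$. Call this job, the earlier jobs of the same server, and all jobs of $\mathbf T_p$ \emph{relevant}. Let $r-y$, with $y\ge0$, be the latest instant up to $r$ at which all relevant jobs released strictly earlier are finished.

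Throughout $[r-y,r+D_k)$, the processor executes relevant jobs released in this interval, and it does not finish them all. Yet their budgets total at most
\[
\Bigl(1+\frac y{T_k}\Bigr)E_k+\sum_{\tau_{i,j}\in\mathbf T_p}\Bigl(1+\frac{D_k+y}{T_i}\Bigr)E_i\le D_k+y,
\]
by adding $D_k$ times Eq.~\eqref{eq:test-a} and $y$ times Eq.~\eqref{eq:test-b}. This is a contradiction.
\end{proof}

\subsection{Competitiveness}

We first record the standard consequences of feasibility (cf.~\cite{chen-partition}).

\begin{lemma}\label{lem:necessary}
If a task set is feasible at speed $x$, then, for all $k$,
\[
L_k\le xD_k\quad\text{and}\quad\sum_{i\le k}\Bigl(\frac{C_i}{D_k}+\frac{C_i}{T_i}\Bigr)\le2xM.
\]
\end{lemma}
\begin{proof}
Release worst-case jobs of $\tau_1,\dots,\tau_k$ periodically from time $0$. The first jobs are all due by $D_k$, so $L_k\le xD_k$ and $\sum_{i\le k}C_i/D_k\le xM$. The jobs released in $[0,t]$ have work at least $t\sum_{i\le k}C_i/T_i$ and are due by $t+D_k$. Letting $t\to\infty$ gives $\sum_{i\le k}C_i/T_i\le xM$.
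\end{proof}

\begin{theorem}\label{thm:dm}
Let a set of sporadic arbitrary-deadline DAG tasks be feasible at speed $x=1/(3+2\sqrt2)$, with $L_i\le xT_i$ for all $i$. Then Algorithm~\ref{alg:main} succeeds on $M$ unit-speed processors with any fitting strategy, and every DAG job meets its deadline under partitioned DM.
\end{theorem}
\begin{proof}
When a server of $\tau_k$ is to be placed, give each server $\tau_{i,j}$ already placed the weight $E_i/D_k+E_i/T_i$. By Eq.~\eqref{eq:budgets} and Lemma~\ref{lem:necessary}, the weights total at most
\[
\Bigl(1+\frac1{\sqrt2}\Bigr)\cdot 2xM=(2+\sqrt2)xM .
\]
The lightest processor therefore has weight $W\le(2+\sqrt2)x$. Since $E_k\le(1+\sqrt2)L_k$ and $L_k\le x\min\{D_k,T_k\}$,
\[
\frac{E_k}{\min\{D_k,T_k\}}+W\le(1+\sqrt2)x+(2+\sqrt2)x=1 .
\]
The left-hand side is at least that of Eq.~\eqref{eq:test-a} and that of Eq.~\eqref{eq:test-b}, so this processor accepts the server. Thus the algorithm never fails. The servers meet their deadlines by Lemma~\ref{lem:test}, and the DAG jobs do so by Theorem~\ref{thm:service}.
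\end{proof}

\begin{theorem}\label{thm:edf}
Under the assumptions of Theorem~\ref{thm:dm}, every DAG job also meets its deadline if the same partition is scheduled by EDF.
\end{theorem}
\begin{proof}
If independent preemptive jobs can all meet their deadlines on one processor, they do so under EDF~\cite{dertouzos}. The server jobs are independent, because they spin instead of waiting, and DM meets their deadlines. Hence so does EDF, and Theorem~\ref{thm:service} applies.
\end{proof}

This completes the proof of the speedup factor. We close with two complements that the proof does not use.

First, when $D_i>T_i$, the dispatching rule of \cite{source} may itself overlap two jobs of a task. If the application forbids this, the servers can use first-in-first-out service as in \cite{probabilistic}.

\begin{observation}
Theorems~\ref{thm:dm} and~\ref{thm:edf} remain valid if every running server works for the oldest released and unfinished job of its task.
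\end{observation}
\begin{proof}
The server schedule is unchanged. Suppose that the job of $\tau_i$ released at $r$ misses its deadline. Let $t_0\le r$ be the latest instant at which all jobs of $\tau_i$ released strictly earlier are finished. Join the $n$ jobs released in $[t_0,r]$ in series, to form a DAG with work at most $nC_i$ and critical-path length at most $nL_i$.

Throughout $(t_0,r+D_i)$, the first unfinished one of these jobs is already released, so the servers list-schedule this DAG. At most $m_i$ of them run at once, and they consume at least $nC_i+(m_i-1)nL_i$ in this interval. This contradicts Theorem~\ref{thm:service}.
\end{proof}

Second, merging the two conditions of the test loses nothing in the constant.

\begin{example}
Let $M\ge4$, and take two tasks with $D_i=T_i=1$ and no precedence constraints. Task $\tau_1$ has work $M-3$, and its longest subjob has length $L_1=(M-3)/(1+\sqrt2M)<1$. Task $\tau_2$ has subjobs of lengths $1$, $1$, and $\sqrt2-1$. At unit speed, $\tau_1$ fits on $M-3$ processors by wrap-around scheduling~\cite{mcnaughton}, and $\tau_2$ fits on the other three.

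Eq.~\eqref{eq:requal} gives $\tau_1$ exactly $M$ servers of budget $\gamma L_1$, and $\tau_2$ one server of budget $\gamma$. At speed $s$, these budgets are divided by $s$. If each processor receives one server of $\tau_1$, then Eq.~\eqref{eq:test-a} admits the server of $\tau_2$ only if $s\ge\gamma(1+2L_1)$. This bound tends to $3+2\sqrt2$ as $M\to\infty$.
\end{example}

\subsection*{Future research}

The last example leaves room for a smaller factor through a sharper test, a specific fitting strategy, or other budgets. Theorem~\ref{thm:service} already permits unequal ones. By Example~\ref{ex:overlap}, any constant factor without Eq.~\eqref{eq:period} requires spreading the successive jobs of even a sequential task over several processors.

\end{document}
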